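# RANDOM INSERTION CURVES CERTIFY THE INTERACTION ORDER OF SHAPLEY EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley context variance signals that a scalar explanation hides interactions, but it does not say which interaction order would account for them. We show that this order can be certified without estimating any interaction. Insert the features at independent uniform times, and fit a univariate polynomial of degree $k$ to the resulting curve of model outputs. For every game, the error of the best order-$k$ explanation is at most an absolute constant times the expected residual of this fit. There is no loss in the order, no dependence on the number of features, and no assumption on the model. Up to this constant, the residual is the smallest valid certificate obtained by averaging any continuous, locally bounded score over insertion curves. For bounded games, it can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log^2(k+2))$ evaluations. We also prove a converse inequality and an exact conservation law: explanation errors and curve residuals have the same harmonically weighted sum over all orders. The proofs lift a game to the two-dimensional sphere, where interaction order becomes the degree of spherical harmonics.

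## 1 INTRODUCTION

Shapley explanations describe a model by scalars attached to features or to small coalitions (Shapley, 1953; Sundararajan et al., 2020; Tsai et al., 2023). Their user must choose a maximum interaction order $k$. With $n$ features, this choice creates $\sum_{j\le k}\binom nj$ coefficients, so it is valuable to know beforehand whether that order suffices.

Anonymous (2026) approach the adequacy of scalar summaries through *Shapley context variance*. They expand its conditional form into squared interaction effects and show that large variance forces interaction energy at the next order. These results detect hidden structure, but give no rule for when to stop raising the order.

A simple model shows the difficulty. Suppose the output is a smooth function $f$ of the fraction of features present. The context variances of all features sum to $O(1/n)$, yet an order-$k$ explanation is accurate only if $f$ is close to a polynomial of degree $k$. Here the required order is visible in the curve traced as features are inserted. For a general model, the curve depends on the insertion order and visits only $n+1$ of the $2^n$ coalitions.

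> *If a typical insertion curve is close to a polynomial of degree $k$, which may differ from curve to curve, must the whole model have one accurate explanation of order $k$?*

Prior work assesses an order by fitting it. PolySHAP needs at least as many evaluations as coefficients (Fumagalli et al., 2026). Katar (2026) computes low-order residuals of language-model games by enumerating all coalitions of 12 or 16 players. Uribarri & Matakos (2026) determine how a known order bound reduces the cost of exact Shapley values. Insertion curves themselves are used to evaluate feature rankings (Petsiuk et al., 2018), and Hama et al. (2023) express the area under them through interactions.

Another line of work infers global degree from local behavior. Low-degree tests restrict a function to lines over a finite field (Rubinfeld & Sudan, 1996; Friedl & Sudan, 1995). The Boolean cube has no long lines, and the test of Bafna et al. (2020) uses subcubes of size exponential in the degree. Under a product measure, noise sensitivity bounds the Fourier tail (see O'Donnell, 2014), and Ivanisvili et al. (2024) study uniform approximation in terms of sensitivity. Those bounds use first differences, so they also charge for variation that a low-degree polynomial captures. To our knowledge, no result deduces the degree of a game from polynomial fits along maximal chains.

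We answer the question affirmatively for all games and all orders (Theorem 4.1). We then show that the resulting certificate is optimal among curve scores (Theorem 4.3) and cheap to estimate (Proposition 4.4). A conservation law (Theorem 3.2) and a converse (Theorem 4.2) limit how conservative it can be. Applied to a feature's marginal effects, it bounds the context variance that remains after order $k$ (Corollary 4.5).

## 2 ORDER-k EXPLANATIONS AND INSERTION CURVES

### 2.1 ERROR OF AN ORDER-k EXPLANATION

Let $N=\{1,\dots,n\}$ and $v:2^N\to\mathbb R$. We write $s=|S|$ and $r=|R|$. The interaction effect of $R$ in a context $T\subseteq N\setminus R$ is $\Delta_Rv(T)=\sum_{L\subseteq R}(-1)^{r-|L|}v(T\cup L)$.

A game has *order at most $k$* if it has the form $g(S)=\sum_{C\subseteq S,\,|C|\le k}\beta_C$. We measure error under the Shapley distribution, which gives every coalition size equal mass:

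$$\nu(S)=\frac1{n+1}\binom ns^{-1},\qquad \mathrm{Err}_k(v):=\min_{g\text{ of order}\le k}\mathbb E_{S\sim\nu}\big[(v(S)-g(S))^2\big].\tag{1}$$

On the player set $N\setminus i$, this distribution is the context distribution $p_i$ that defines the Shapley value of $i$. Hence $\mathrm{Err}_0(\Delta_iv)$ is the context variance $\sigma_i^2$.

### 2.2 RESIDUAL OF AN INSERTION CURVE

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $S_q=\{j:U_j<q\}$. The *insertion curve* is the random step function $\gamma_v(q)=v(S_q)$. Norms and distances of univariate functions are taken in $L^2((0,1),dq)$. With $\mathcal P_k$ the polynomials of degree at most $k$, define

$$\mathrm{Res}_k(v):=\mathbb E\big[\operatorname{dist}(\gamma_v,\mathcal P_k)^2\big].\tag{2}$$

Equation (1) requires one surrogate for the whole game. Equation (2) allows a new polynomial for each curve.

## 3 INTERACTION ORDER AS SPHERICAL DEGREE

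### 3.1 CONDITIONAL EFFECTS ALONG A CURVE

We use three further coordinates for the inclusion probability:

$$x=2q-1=\cos\theta=\tanh u,\qquad \sin\theta=\operatorname{sech}u,\qquad dq=\tfrac12\operatorname{sech}^2u\,du.$$

Let $\mu_R(q)$ be the mean of $\Delta_Rv(T)$ when $T$ contains each player outside $R$ independently with probability $q$. The biased Fourier expansion used in Theorem 4.2 of Anonymous (2026) reads

$$\gamma_v(q)=\sum_{R\subseteq N}a_R(q)Z_R(q),\quad a_R=[q(1-q)]^{r/2}\mu_R,\quad Z_R(q)=\prod_{j\in R}\frac{\mathbf 1\{U_j<q\}-q}{\sqrt{q(1-q)}}.\tag{3}$$

In particular, $a_\emptyset=\mathbb E\gamma_v$. For $q\le q'$, the indicators of $U_j<q$ and $U_j<q'$ have covariance $q(1-q')$. Therefore

$$\mathbb E[Z_R(q)Z_{R'}(q')]=\mathbf 1\{R=R'\}\,e^{-r|u-u'|}.\tag{4}$$

This is the one-sided noise formula of Lifshitz (2020), applied to Shapley values by Kalai & Lifshitz (2025).

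### 3.2 SPHERICAL REPRESENTATION OF A GAME

Regard $\theta$ as the colatitude on the unit sphere, equipped with its uniform probability measure, and let $\varphi$ be the longitude. Define the *lift*

$$F_v(\theta,\varphi)=\big(a_R(q)\,e^{ir\varphi}\big)_{R\subseteq N}.$$

Let $W_d$ be the squared norm of its spherical harmonic component of degree $d$. Put $\mathcal Y_k^r=(1-x^2)^{r/2}\mathcal P_{k-r}$, with $\mathcal Y_k^r=\{0\}$ if $r>k$.

**Proposition 3.1** (Spherical representation). *For every game and every $k\ge0$,*

$$\mathrm{Err}_k(v)=\sum_{R\subseteq N}\operatorname{dist}(a_R,\mathcal Y_k^r)^2=\sum_{d>k}W_d.\tag{5}$$

*The best order-$k$ approximation of $v$ lifts to the part of $F_v$ of degree at most $k$.*

This representation gives an exact relation between games and their curves.

**Theorem 3.2** (Conservation across orders). *For every game,*

$$\sum_{k\ge0}\frac{\mathrm{Err}_k(v)}{k+1}=\sum_{k\ge0}\frac{\mathrm{Res}_k(v)}{k+1}=\frac14\int_0^1\!\!\int_0^1\frac{\mathbb E(\gamma_v(q)-\gamma_v(q'))^2}{|q-q'|}\,dq\,dq'.\tag{6}$$

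The second equality is a classical property of Legendre expansions (Tuck, 1964). The first is the new statement. Both results are proved in Appendix A.

## 4 CERTIFYING INTERACTION ORDER

### 4.1 COMPARISON AT EACH ORDER

Equation (6) compares the two errors on average over $k$. Our main result compares them at each order.

**Theorem 4.1** (Insertion curves certify interaction order). *There is an absolute constant $K$ such that, for every $n$, every game $v$ on $n$ players, and every $k\ge0$,*

$$\operatorname{dist}(\mathbb E\gamma_v,\mathcal P_k)^2\ \le\ \mathrm{Err}_k(v)\ \le\ K\,\mathbb E\big[\operatorname{dist}(\gamma_v,\mathcal P_k)^2\big].\tag{7}$$

The explanation error thus lies between the residual of the average curve and a constant times the average residual. The upper bound is the substance of the theorem: separate fits along curves imply one global fit of the same degree. The proof is in Appendix B.

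**Theorem 4.2** (Converse). *For every game and every $k\ge0$,*

$$\mathrm{Res}_k(v)\le\frac8{k+1}\sum_{j=0}^k\mathrm{Err}_j(v).\tag{8}$$

*Consequently, for every $0<\alpha<1$,*

$$\frac1K\sup_k\,(k+1)^\alpha\mathrm{Err}_k(v)\le\sup_k\,(k+1)^\alpha\mathrm{Res}_k(v)\le\frac8{1-\alpha}\sup_k\,(k+1)^\alpha\mathrm{Err}_k(v).$$

For such $\alpha$, a family of models with arbitrarily many features has explanations of error $O(k^{-\alpha})$ if and only if its curves have polynomial fits of expected error $O(k^{-\alpha})$.

### 4.2 OPTIMALITY AND ESTIMATION

One could also score a curve by its increments, its higher differences, or a learned statistic. Call a map $\Lambda:L^2(0,1)\to[0,\infty)$ a *curve score* if it is continuous and bounded on bounded sets. Call it *valid at order $k$* if $\mathrm{Err}_k(v)\le\mathbb E\Lambda(\gamma_v)$ for all games.

**Theorem 4.3** (Characterization of valid scores). *Every curve score with $\Lambda\ge K\operatorname{dist}(\cdot,\mathcal P_k)^2$ is valid at order $k$. Every curve score valid at order $k$ satisfies $\Lambda\ge\operatorname{dist}(\cdot,\mathcal P_k)^2$.*

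Thus no valid score improves on the upper bound in (7) by more than the factor $K$, even on a single game. This conclusion depends on having the same $k$ on both sides of (7).

**Proposition 4.4** (Estimation). *Let $v$ take values in $[0,1]$ and let $0<\varepsilon,\delta\le1/2$. With probability $1-\delta$, $\mathrm{Res}_k(v)$ can be estimated to within $\varepsilon$ from $O(\varepsilon^{-2}\log^2(k+2)\log(1/\delta))$ nonadaptive evaluations of $v$.*

### 4.3 CONTEXT VARIANCE REMAINING AFTER ORDER k

The order-$k$ Faith-Shap surrogate (Tsai et al., 2023) minimizes

$$\sum_{0<s<n}\omega_s\,(v(S)-g(S))^2,\qquad \omega_s=\frac{(s-1)!\,(n-s-1)!}{(n-1)!},$$

over games $g$ of order at most $k$ that agree with $v$ at $\emptyset$ and $N$.

**Corollary 4.5** (Remaining context variance). *For $k\ge1$, this surrogate satisfies, for every player $i$,*

$$\mathbb E_{T\sim p_i}\big[(\Delta_iv(T)-\Delta_ig(T))^2\big]=\mathrm{Err}_{k-1}(\Delta_iv)\le K\,\mathrm{Res}_{k-1}(\Delta_iv).$$

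At $k=1$, the left side is $\sigma_i^2$. At larger $k$, the corollary bounds what an existing interaction index will leave unexplained, before that index is computed. Appendix C proves Theorems 4.2 and 4.3, Proposition 4.4, and this corollary.

## 5 ANALYTICAL EXAMPLES

**Diffuse evidence.** Let $v_n(S)=f(s/n)$ with $f$ continuous. The curves converge uniformly to $f$ almost surely, by the Glivenko–Cantelli theorem. The lower bound in (7) and the surrogates $p(s/n)$, $p\in\mathcal P_k$, give

$$\lim_{n\to\infty}\mathrm{Err}_k(v_n)=\lim_{n\to\infty}\mathrm{Res}_k(v_n)=\operatorname{dist}(f,\mathcal P_k)^2.\tag{9}$$

The residual therefore detects the structure that context variance missed in Section 1. If $f$ is a rapidly oscillating polynomial of degree $k$, the residual tends to zero although the increments of the curve do not.

**One decisive feature.** For $v(S)=\mathbf 1\{1\in S\}$, we have $\mathrm{Err}_0=1/4$ and $\mathrm{Err}_k=0$ for $k\ge1$. The normalized Legendre coefficient of $\gamma_v$ of degree $d\ge1$ has mean square $1/[2(2d-1)(2d+3)]$. Hence

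$$\mathrm{Res}_k=\frac{k+1}{2(2k+1)(2k+3)}.$$

All three terms of (6) equal $1/4$. This example also shows that the factor $1/(k+1)$ in (8) has the correct order.

**Two opposing features.** For $v(S)=\mathbf 1\{1\in S\}-\mathbf 1\{2\in S\}$, the average curve is zero, while $\mathrm{Err}_0=1/3$ and $\mathrm{Res}_0=1/6$. So curves must be fitted before they are averaged, and $K\ge2$.

## 6 CONCLUSION

Univariate polynomial fits along random insertion curves certify that a model has an accurate order-$k$ explanation. The certificate holds for every game, is optimal among curve scores up to a constant, and has an evaluation cost independent of the number of features.

It does not identify the individual interactions. Our proof also gives a large value of $K$, which we have not optimized. Finding the best constant would make the certificate more useful numerically.

## REFERENCES

Anonymous. On the hidden interaction structure of Shapley value explanations. Submission to ICLR 2027, 2026.

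M. Bafna, S. Srinivasan, and M. Sudan. Local decoding and testing of polynomials over grids. *Random Structures & Algorithms*, 2020.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

K. Friedl and M. Sudan. Some improvements to total degree tests. *ISTCS*, 1995.

F. Fumagalli, R. T. Witter, and C. Musco. PolySHAP: Extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608, 2026.

N. Hama, M. Mase, and A. B. Owen. Deletion and insertion tests in regression models. *JMLR*, 2023.

P. Ivanisvili, R. Vershynin, and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.

G. Kalai and N. Lifshitz. On Shapley values and threshold intervals. arXiv:2502.05990, 2025.

O. Katar. ExactLLM: Exhaustively evaluated language-model games for benchmarking Shapley value and interaction estimators. arXiv:2612.11095, 2026.

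H. T. Koelink. On Jacobi and continuous Hahn polynomials. *Proc. AMS*, 1996.

N. Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*, 2020.

L. Lorch. Alternative proof of a sharpened form of Bernstein's inequality for Legendre polynomials. *Applicable Analysis*, 1983.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

V. Petsiuk, A. Das, and K. Saenko. RISE: Randomized input sampling for explanation of black-box models. *BMVC*, 2018.

R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Computing*, 1996.

L. S. Shapley. A value for n-person games. *Contributions to the Theory of Games II*, 1953.

M. Sundararajan, K. Dhamdhere, and A. Agarwal. The Shapley Taylor interaction index. *ICML*, 2020.

C.-P. Tsai, C.-K. Yeh, and P. Ravikumar. Faith-Shap: The faithful Shapley interaction index. *JMLR*, 2023.

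E. O. Tuck. Some methods for flows past blunt slender bodies. *J. Fluid Mechanics*, 1964.

G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

## A PROOFS FOR THE SPHERICAL REPRESENTATION

### A.1 CLASSICAL FACTS

Throughout, $\lesssim$ hides an absolute constant. Let $P_d$ be the Legendre polynomial with $P_d(1)=1$. The projection onto $\mathcal P_k$ has kernel $\Pi_k(q,q')=\sum_{d\le k}(2d+1)P_d(x)P_d(x')$. The sharpened Bernstein inequality (Lorch, 1983) states

$$(2d+1)\,P_d(\cos\theta)^2\sin\theta\le4/\pi.\tag{10}$$

We use three facts about spherical harmonics (Dai & Xu, 2013). Write $f_d$ for the degree-$d$ component of a possibly vector-valued function $f$ on the sphere.

First, the projection of $b(q)e^{ir\varphi}$ onto degrees at most $k$ is $e^{ir\varphi}$ times the projection of $b$ onto $\mathcal Y_k^r$.

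Second, if $f=b(q)e^{ir\varphi}$ is Lipschitz, its Dirichlet energy is

$$\int\big(|\partial_ub|^2+r^2|b|^2\big)\cosh^2u\,dq=\sum_dd(d+1)\|f_d\|^2.\tag{11}$$

Third, for a kernel $\kappa\ge0$, the Funk–Hecke formula gives

$$D_\kappa(f):=\iint\kappa(\xi\cdot\xi')\,|f(\xi)-f(\xi')|^2\,d\xi\,d\xi'=\sum_d\|f_d\|^2\int_{-1}^1\kappa(y)(1-P_d(y))\,dy.\tag{12}$$

Monotone convergence extends (12) to nonintegrable $\kappa$.

### A.2 PROOF OF PROPOSITION 3.1

Draw $q$ uniformly and set $S=S_q$, so that $S\sim\nu$. Let $\mathcal A_k$ be the space of polynomials of total degree at most $k$ in $q$ and the indicators $\mathbf 1\{j\in S\}$. Its elements are exactly the sums

$$\sum_{|R|\le k}f_R(q)\prod_{j\in R}(\mathbf 1\{j\in S\}-q),\qquad f_R\in\mathcal P_{k-r}.$$

By (3) and orthonormality of the $Z_R(q)$ at each $q$, the squared distance from $v$ to $\mathcal A_k$ is $\sum_R\operatorname{dist}(a_R,\mathcal Y_k^r)^2$.

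The space $\mathcal A_k$ contains all games of order at most $k$. Conversely,

$$\mathbb E[q^j\mid S]=\prod_{l=1}^j\frac{s+l}{n+1+l}$$

has degree $j$ in $s$. So conditioning on $S$ maps $\mathcal A_k$ to games of order at most $k$, and it does not increase the distance to $v$. This proves the first equality in (5). The second follows from the first fact in Appendix A.1.

Finally, lifting is a linear isometry from $L^2(\nu)$, and (5) shows that it sends order at most $k$ to degree at most $k$. The lift of the best approximation is at squared distance $\sum_{d>k}W_d$ from $F_v$, so it is the orthogonal projection of $F_v$. □

### A.3 PROOF OF THEOREM 3.2

For points $\xi,\xi'$ of the sphere, put $t=|u-u'|$ and $\psi=\varphi-\varphi'$. Abbreviate $a_R(q')$ by $a_R'$. Equations (3) and (4) and the definition of the lift give

$$\begin{aligned}G(q,q'):=\mathbb E(\gamma_v(q)-\gamma_v(q'))^2&=\sum_R\big(a_R^2+a_R'^2-2a_Ra_R'e^{-rt}\big),\\|F_v(\xi)-F_v(\xi')|^2&=\sum_R\big(a_R^2+a_R'^2-2a_Ra_R'\cos r\psi\big).\end{aligned}\tag{13}$$

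Direct calculation shows that

$$1-\xi\cdot\xi'=(\cosh t-\cos\psi)\sin\theta\sin\theta',\qquad|x-x'|=\sinh t\,\sin\theta\sin\theta'.\tag{14}$$

Hence $|x-x'|/(1-\xi\cdot\xi')$ is the Poisson kernel $\sum_{m\in\mathbb Z}e^{-|m|t}e^{im\psi}$. Averaging against it in $\psi$ turns the second line of (13) into the first.

Take $\kappa(y)=1/(1-y)$, and regard $\gamma_v$ as a function on the sphere that does not depend on longitude. Then

$$D_\kappa(F_v)=\iint\frac{G(q,q')}{|x-x'|}\,dq\,dq'=\mathbb E\,D_\kappa(\gamma_v).$$

The classical integral $\int_{-1}^1(1-P_d(y))/(1-y)\,dy$ equals $2\sum_{k<d}1/(k+1)$. By (12) and (5), the left side above is therefore $2\sum_k\mathrm{Err}_k/(k+1)$, and the right side is $2\sum_k\mathrm{Res}_k/(k+1)$. Since $|x-x'|=2|q-q'|$, this proves (6). □

## B PROOF OF THEOREM 4.1

*Proof sketch.*

1. Reduce to one coefficient $a_R$, and replace $Z_R$ by a random frequency $e^{i\eta u}$.
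2. Show that each polynomial modulated at a frequency $\eta\gg r$ determines an ordinary polynomial of the same degree that nearly vanishes to high order at both endpoints.
3. Telescope over dyadic frequencies. The approximation error may grow as $(\eta/r)^{1/2}$, but step 2 gains $(r/\eta)^{3/4}$.
4. Pass from even to odd $r$ by a bounded Fourier multiplier.

### B.1 REDUCTION TO ONE COEFFICIENT

The lower bound in (7) is the term $R=\emptyset$ of (5). For the upper bound, (3) and (4) give

$$\mathrm{Res}_k(v)=\sum_R\Big(\|a_R\|^2-\iint\Pi_k(q,q')\,a_R(q)a_R(q')\,e^{-r|u-u'|}\,dq\,dq'\Big).$$

The term $R=\emptyset$ equals the corresponding term of (5). Fix $R\ne\emptyset$ and write $a=a_R$. Polynomials may now have complex coefficients. Put

$$\delta(\eta)=\operatorname{dist}(a,e^{i\eta u}\mathcal P_k),$$

which is even in $\eta$ because $a$ is real. Since $e^{-r|t|}$ is the characteristic function of the Cauchy distribution with scale $r$, the term indexed by $R$ equals

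$$\mathcal N^2:=\int_{\mathbb R}\delta(\eta)^2\frac{r\,d\eta}{\pi(r^2+\eta^2)}.\tag{15}$$

By (5), it suffices to prove

$$\operatorname{dist}(a,\mathcal Y_k^r)\lesssim\mathcal N.\tag{16}$$

Plancherel's theorem in $u$ and (10) give

$$\int_{\mathbb R}\big(\|a\|^2-\delta(\eta)^2\big)\,d\eta=\pi\int a^2\,\Pi_k(q,q)\sin^2\theta\,dq\le4(k+1)\|a\|^2.$$

The integrand on the left is nonnegative. With $L=\max\{r,4(k+1)\}$, it follows that $\int_{-L}^L\delta^2\ge L\|a\|^2$. The Cauchy density is at least $r/(2\pi L^2)$ on this interval, so

$$\|a\|^2\le2\pi\max\{1,4(k+1)/r\}\,\mathcal N^2.\tag{17}$$

This proves (16) when $k<1024r$. From now on, assume $k\ge1024r$.

### B.2 FOURIER DESCRIPTION OF THE POLYNOMIAL SPACES

We use the transform that relates Jacobi and continuous Hahn polynomials (see Koelink, 1996):

$$\mathcal Ff(\lambda)=\frac1{2\sqrt\pi}\int_{\mathbb R}f\,\operatorname{sech}(u)\,e^{-i\lambda u}\,du.$$

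It is unitary from $L^2(dq)$ to $L^2(\mathbb R)$. Write $\operatorname{ch}\lambda=\cosh(\pi\lambda/2)$ and $\operatorname{sh}\lambda=\sinh(\pi\lambda/2)$. Define polynomials $Q_0=1$, $Q_1=\lambda$, and $Q_{m+2}=(\lambda^2+(m+1)^2)Q_m$.

The space $\operatorname{sech}(u)\mathcal Y_k^m$ is spanned by the derivatives of $\operatorname{sech}^{m+1}u$ of order at most $k-m$. Indeed, the $j$th derivative is $\operatorname{sech}^{m+1}u$ times a polynomial of exact degree $j$ in $\tanh u$. The ordinary Fourier transforms of $\operatorname{sech}$ and $\operatorname{sech}^2$ are $\pi/\operatorname{ch}\lambda$ and $\pi\lambda/\operatorname{sh}\lambda$, and

$$(j^2-\partial_u^2)\operatorname{sech}^ju=j(j+1)\operatorname{sech}^{j+2}u.$$

Consequently, with polynomials on the right taken in $\lambda$,

$$\mathcal F\mathcal Y_k^m=\begin{cases}Q_m\mathcal P_{k-m}/\operatorname{ch}\lambda,&m\text{ even},\\Q_m\mathcal P_{k-m}/\operatorname{sh}\lambda,&m\text{ odd},\end{cases}\qquad\mathcal F(e^{i\eta u}\mathcal P_k)=\frac{\mathcal P_k}{\operatorname{ch}(\lambda-\eta)}.\tag{18}$$

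Every element of $e^{i\eta u}\mathcal P_k$ thus has the form

$$[p]_\eta:=\mathcal F^{-1}\frac{p(\lambda)}{\operatorname{ch}(\lambda-\eta)}=\frac2{\sqrt\pi}\cosh(u)\;p(-i\partial_u)\big(e^{i\eta u}\operatorname{sech}u\big),\qquad p\in\mathcal P_k.\tag{19}$$

### B.3 REMOVING A MODULATION

Let $m$ be the even member of $\{r,r+1\}$. Define a weight and a seminorm by

$$w=\min\Big\{1,\frac rk\cosh u\Big\},\qquad\|f\|_*=\operatorname{dist}(f,\mathcal Y_k^m)+\|w^{3/4}f\|.$$

Note that $\|f\|_*\le2\|f\|$.

**Lemma B.1.** *If $512r\le|\eta|\le k$ and $p\in\mathcal P_k$, then*

$$e^{-\pi|\eta|/2}\,\|[p]_0\|_*\lesssim(r/|\eta|)^{3/4}\,\|[p]_\eta\|.$$

*Proof.* By the reflection $u\mapsto-u$, we may assume $\eta>0$. Write $[p]_\eta=e^{i\eta u}f(x)$ with $f\in\mathcal P_k$, and normalize $\|f\|=1$. Set

$$g=e^{-\pi\eta/2}[p]_0\in\mathcal P_k,\qquad\rho=\frac\eta{8k}\le\frac18.$$

Since $\operatorname{ch}(\lambda-\eta)\le e^{\pi\eta/2}\operatorname{ch}\lambda$, we have $\|g\|\le1$.

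*Step 1: a bound near the endpoints.* Regarding $g$ as a polynomial in $x$, we claim that

$$|g(y)|\lesssim1/\rho\qquad\text{for complex }y\text{ with }|y-1|\le\rho^2\text{ or }|y+1|\le\rho^2.\tag{20}$$

The map $z=\tanh u$ sends the strip $0<\operatorname{Im}u<\pi$ conformally onto the Riemann sphere minus $[-1,1]$, and it sends $i\pi/2$ to $\infty$. So $\Psi(z)=e^{i\eta u}f(z)$ is holomorphic on $\mathbb C\setminus[-1,1]$. The function $(e^{i\eta u}-e^{-\pi\eta/2})\operatorname{sech}u$ is holomorphic at $i\pi/2$, where $\cosh u$ vanishes. By (19), $\Psi(z)-g(z)\to0$ as $z\to\infty$.

Let $U=\log(1/\rho)$, and let $\Gamma$ be the image of the boundary of the rectangle $|\operatorname{Re}u|\le U$, $0\le\operatorname{Im}u\le\pi$. Throughout this rectangle, $|1\pm z|\ge2\rho^2/(1+\rho^2)$. Suppose $|y-1|\le\rho^2$; the other endpoint is treated identically. Then $|z-y|\ge|1-z|/3$ there. Deforming a large circle to $\Gamma$ gives

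$$|g(y)|=\frac1{2\pi}\Big|\oint_\Gamma\frac{\Psi(z)}{z-y}\,dz\Big|\lesssim\oint_\Gamma\frac{|\Psi(z)|}{|1-z|}\,|dz|.$$

On the horizontal sides, $z\in(-1,1-\rho^2)$ and $|\Psi|\le|f|$. By Cauchy–Schwarz, they contribute $O(1/\rho)$.

On the vertical sides, write $u=\pm U+i\tau$ and $z=(\zeta+\zeta^{-1})/2$, where $\zeta=(e^u+i)/(e^u-i)$. Then

$$0\le\log|\zeta|=\operatorname{artanh}\frac{\sin\tau}{\cosh U}\le4\rho\tau.$$

The Legendre expansion gives $|f|\le k+1$ on $[-1,1]$. The maximum principle for $\zeta^{-k}f(z)$ on $|\zeta|\ge1$ then gives $|f(z)|\le(k+1)|\zeta|^k$. Therefore

$$|\Psi|\le(k+1)e^{4k\rho\tau-\eta\tau}=(k+1)e^{-\eta\tau/2}.$$

Also $|dz|/|1-z|=|1+z|\,d\tau\le3\,d\tau$. These sides contribute $O(k/\eta)=O(1/\rho)$, which proves (20).

*Step 2: the weighted norm.* Use (20) where $\sin\theta\le\rho$, and use $w\le r/(k\rho)$ elsewhere:

$$\|w^{3/4}g\|^2\lesssim\frac{(r/k)^{3/2}}{\rho^2}\int_{\sin\theta\le\rho}\frac{d\theta}{\sqrt{\sin\theta}}+\Big(\frac r{k\rho}\Big)^{3/2}\lesssim\Big(\frac r\eta\Big)^{3/2}.$$

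*Step 3: exact vanishing without raising the degree.* Let $H$ be the remainder of $g$ modulo $(1-x^2)^m$. Hermite's interpolation formula, integrated over the two circles $|z\pm1|=\rho^2$, is

$$H(x)=-\sum_{j<m}\frac{(1-x^2)^j}{2\pi i}\oint\frac{g(z)(z+x)}{(1-z^2)^{j+1}}\,dz.$$

On these circles $|1-z^2|\ge\rho^2$, so (20) gives

$$|H(\cos\theta)|\lesssim\frac1\rho\sum_{j<m}\Big(\frac{\sin\theta}\rho\Big)^{2j}.\tag{21}$$

Put $\ell=\lfloor k/(4m)\rfloor$. Then $\ell\ge k/(16r)$, so $\ell\rho\ge\eta/(128r)\ge4$. Define

$$\chi=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2,\qquad V=\sum_{j=m+1}^{2m}\binom{2m}j\chi^j(1-\chi)^{2m-j}.$$

Here $\chi$ is a polynomial in $x$ of degree $2\ell-2$, takes values in $[0,1]$ on $[-1,1]$, and equals $1$ at $x=\pm1$. Hence $(1-x^2)^m$ divides $1-V$, and $\deg(HV)\le2m+4m(\ell-1)\le k$. Since $m$ is even,

$$g-HV=(g-H)+H(1-V)\in\mathcal Y_k^m.$$

Let $t=\max\{1,\frac\ell2\sin\theta\}$. Then $0\le V\le\min\{1,(4\chi)^{m+1}\}\le t^{-2m-2}$ and $(\sin\theta)/\rho\le t/2$. By (21), $|HV|\lesssim\rho^{-1}t^{-4}$. Since $\|t^{-4}\|\lesssim1/\ell$,

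$$\operatorname{dist}(g,\mathcal Y_k^m)\le\|HV\|\lesssim\frac1{\ell\rho}\lesssim\frac r\eta.$$

Together with Step 2, this proves the lemma. □

### B.4 TELESCOPING OVER FREQUENCIES

Let $J\ge0$ be the largest integer with $2^{J+10}r\le k$. For $0\le j\le J$, the interval $[2^{j+9}r,2^{j+10}r]$ has Cauchy mass $\gtrsim2^{-j}$. By (15), it contains a point $\eta_j$ with

$$\delta(\eta_j)\lesssim2^{j/2}\mathcal N.\tag{22}$$

Let $[p_j^\pm]_{\pm\eta_j}$ be the best approximations to $a$ in $e^{\pm i\eta_ju}\mathcal P_k$. Define

$$A_j=\frac{p_j^-+p_j^+}{2\operatorname{ch}\eta_j},\qquad B_j=\frac{p_j^--p_j^+}{2\operatorname{sh}\eta_j},\qquad p_{j,\eta}=A_j\operatorname{ch}\eta-B_j\operatorname{sh}\eta,$$

so that $p_{j,\pm\eta_j}=p_j^\pm$.

Suppose $|\eta|\le\eta_j$. The vector $(\operatorname{ch}\eta,\operatorname{sh}\eta)$ is a nonnegative combination of the two vectors $(\operatorname{ch}\eta_j,\pm\operatorname{sh}\eta_j)$. Both $p_{j,\eta}(\lambda)$ and the positive quantity $\operatorname{ch}(\lambda-\eta)$ are linear in this vector. For each $\lambda$, their ratio is therefore a convex combination of its values at $\eta=\pm\eta_j$. By unitarity of $\mathcal F$,

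$$\|a-[p_{j,\eta}]_\eta\|\le2\delta(\eta_j)\qquad(|\eta|\le\eta_j).\tag{23}$$

Set $A_{J+1}=B_{J+1}=p_{J+1,\eta}=0$. For $0\le j\le J$ and $\eta=\pm\eta_j$,

$$\|[p_{j,\eta}-p_{j+1,\eta}]_\eta\|\lesssim2^{j/2}\mathcal N.$$

For $j<J$, this follows from (22) and (23). For $j=J$, it follows from (17), because $k/r\lesssim2^J$ and a projection of $a$ has norm at most $\|a\|$.

Apply Lemma B.1 to these two polynomials. Taking their sum and difference, and using $\operatorname{ch}\eta_j\ge\operatorname{sh}\eta_j\gtrsim e^{\pi\eta_j/2}$, gives

$$\|[A_j-A_{j+1}]_0\|_*+\|[B_j-B_{j+1}]_0\|_*\lesssim2^{-3j/4}\,2^{j/2}\mathcal N.$$

Summing over $j$ yields $\|[A_0]_0\|_*+\|[B_0]_0\|_*\lesssim\mathcal N$.

By (23) at $\eta=0$, we have $\|a-[A_0]_0\|\lesssim\mathcal N$. Define $\tilde a$ by $\mathcal F\tilde a=(\operatorname{sh}\lambda/\operatorname{ch}\lambda)\mathcal Fa$, and put $\epsilon_\pm=\mathcal F(a-[p_0^\pm]_{\pm\eta_0})$. Then

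$$\mathcal F(\tilde a-[B_0]_0)=\frac{\operatorname{ch}(\lambda+\eta_0)\,\epsilon_--\operatorname{ch}(\lambda-\eta_0)\,\epsilon_+}{2\operatorname{sh}\eta_0\,\operatorname{ch}\lambda}.$$

Both multipliers are bounded by an absolute constant, so $\|\tilde a-[B_0]_0\|\lesssim\mathcal N$ as well. Thus

$$\|a\|_*+\|\tilde a\|_*\lesssim\mathcal N.\tag{24}$$

If $r$ is even, then $m=r$, and (24) proves (16).

### B.5 ODD COALITION SIZES

Let $r$ be odd, so that $m=r+1$. Consider

$$M(\lambda)=\frac{\lambda Q_r}{Q_{r+1}}=\prod_{j=1,3,\dots,r}\frac{\lambda^2+(j-1)^2}{\lambda^2+j^2}.$$

Since $0\le M\le\lambda^2/(\lambda^2+1)$, the multiplier $M\operatorname{ch}\lambda/\operatorname{sh}\lambda$ is bounded by an absolute constant. By (18), it maps $\mathcal F\mathcal Y_k^{r+1}$ into $\mathcal F\mathcal Y_k^r$. It also maps $\mathcal F\tilde a$ to $M\mathcal Fa$. Hence (24) gives

$$\operatorname{dist}\big(\mathcal F^{-1}(M\mathcal Fa),\mathcal Y_k^r\big)\lesssim\mathcal N.$$

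As a function of $\lambda^2$, $M$ has interlacing zeros and poles, with $M(0)=0$ and $M(\infty)=1$. Partial fractions therefore express $1-M$ as a convex combination of the functions $j^2/(\lambda^2+j^2)$, $1\le j\le r$. It remains to show that $\operatorname{dist}(b,\mathcal Y_k^r)\lesssim\mathcal N$ for each

$$b=\mathcal F^{-1}\Big(\frac{j^2}{\lambda^2+j^2}\mathcal Fa\Big)=\cosh(u)\Big(\tfrac j2e^{-j|\cdot|}*(a\operatorname{sech})\Big)(u).$$

Define $\bar b$ by the same convolution formula with $|a|$ in place of $a$. Then $|b|\le\bar b$ and $|\partial_ub|\le(j+1)\bar b\le2r\bar b$. Since $w(u)\le e^{|u-u'|}w(u')$, Young's inequality and (24) give

$$\|w\bar b\|\le\|w^{3/4}\bar b\|\le\frac j{j-3/4}\|w^{3/4}a\|\lesssim\mathcal N.$$

Let $h=\min\{1,\log(1/w)\}$. This cutoff is $1$-Lipschitz in $u$, has compact support, and satisfies $0\le1-h\le3w$. Hence $\|(1-h)b\|\lesssim\mathcal N$. On its support, $\cosh u=kw/r$. Applying (11) to $hb$ gives

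$$k^2\operatorname{dist}(hb,\mathcal Y_k^r)^2\le\int\big(|\partial_u(hb)|^2+r^2|hb|^2\big)\cosh^2u\,dq\le10k^2\|w\bar b\|^2.$$

So $\operatorname{dist}(b,\mathcal Y_k^r)\lesssim\mathcal N$. This proves (16) for odd $r$ and completes the proof of Theorem 4.1. □

## C PROOFS FOR THE CONVERSE, OPTIMALITY, AND ESTIMATION

### C.1 PROOF OF THEOREM 4.2

Put $L=(k+1)(k+2)$ and use the de la Vallée Poussin kernel $\kappa(y)=L((1+y)/2)^{L-1}$. Its Legendre coefficients are

$$\lambda_d=\frac12\int_{-1}^1\kappa P_d=\prod_{j=1}^d\frac{L-j}{L+j},\qquad1-\frac{d(d+1)}L\le\lambda_d\le e^{-d(d+1)/L}.$$

Applying (12) to the curves gives

$$2(1-e^{-1})\,\mathrm{Res}_k(v)\le\iint\kappa(\xi\cdot\xi')\,G(q,q')\,d\xi\,d\xi'.\tag{25}$$

First suppose that $v$ has order at most $k$, and use the notation of Appendix A.3. By (14) and $\sin\theta'\ge e^{-t}\sin\theta$,

$$|\cos r\psi-e^{-rt}|\le r\,|e^{i\psi}-e^{-t}|\le\frac{r\,|\xi-\xi'|}{\sin\theta}.$$

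The same bound holds with $\theta'$. Thus (13) gives

$$G\le|F_v(\xi)-F_v(\xi')|^2+|\xi-\xi'|\sum_Rr\Big(\frac{a_R^2}{\sin\theta}+\frac{a_R'^2}{\sin\theta'}\Big).$$

By Cauchy–Schwarz, $\int\kappa\,|\xi-\xi'|\,d\xi'\le\sqrt{2(1-\lambda_1)}\le2/\sqrt L$.

On the finite-dimensional space $\mathcal Y_k^r$, which contains $a_R$, let $X$ be multiplication by $r/\sin\theta$ followed by orthogonal projection. Let $Y$ act as $d(d+1)$ on spherical degree $d$. Equation (11) gives $X^2\preceq Y$. The matrix square root is monotone, so $X\preceq Y^{1/2}$. Hence

$$\sum_R\int\frac{r\,a_R^2}{\sin\theta}\,dq\le\sum_{d\le k}\sqrt{d(d+1)}\,W_d.$$

The right side of (25) is therefore at most

$$\sum_{d\le k}\Big(2(1-\lambda_d)+4\sqrt{d(d+1)/L}\Big)W_d\le6\sqrt2\,\Sigma,\qquad\Sigma:=\sum_{d\le k}\frac d{k+1}W_d.$$

This yields $\mathrm{Res}_k(v)\le7\Sigma$.

For general $v$, split off its best order-$k$ approximation and use Proposition 3.1. The function $\sqrt{\mathrm{Res}_k}$ is a seminorm bounded by the $L^2(\nu)$ norm, so

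$$\mathrm{Res}_k(v)\le\big(\sqrt{7\Sigma}+\sqrt{\mathrm{Err}_k(v)}\big)^2\le8\big(\Sigma+\mathrm{Err}_k(v)\big)=\frac8{k+1}\sum_{j\le k}\mathrm{Err}_j(v).$$

The comparison of rates follows from this, Theorem 4.1, and $\sum_{j=1}^{k+1}j^{-\alpha}\le(k+1)^{1-\alpha}/(1-\alpha)$. □

### C.2 PROOF OF THEOREM 4.3

The first statement follows from Theorem 4.1. For the second, let $f$ be continuous and put $v_n(S)=f(s/n)$. The curves are uniformly bounded and converge to $f$, so $\mathbb E\Lambda(\gamma_{v_n})\to\Lambda(f)$. Validity and (9) give $\Lambda(f)\ge\operatorname{dist}(f,\mathcal P_k)^2$. Continuity extends this to all $f\in L^2$. □

### C.3 PROOF OF PROPOSITION 4.4

Since $\int\Pi_k(q,q')\,dq'=1$, we have $\mathrm{Res}_k(v)=\frac12\iint\Pi_kG$. Let $Z=\iint|\Pi_k|$. Draw $(q,q')$ with density $|\Pi_k|/Z$, together with fresh insertion times. Then

$$\tfrac Z2\operatorname{sgn}\big(\Pi_k(q,q')\big)\,\big(v(S_q)-v(S_{q'})\big)^2$$

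is an unbiased estimate that uses two evaluations and has magnitude at most $Z/2$.

To bound $Z$, use the Christoffel–Darboux formula and an elementary inequality:

$$\Pi_k=(k+1)\frac{P_{k+1}(x)P_k(x')-P_k(x)P_{k+1}(x')}{x-x'},\qquad|x-x'|\ge\frac2\pi|\theta-\theta'|\sqrt{\sin\theta\sin\theta'}.$$

Applying (10) to this formula and to the sum defining $\Pi_k$ gives

$$|\Pi_k|\sin\theta\sin\theta'\lesssim\min\{k+1,|\theta-\theta'|^{-1}\}.$$

Thus $Z\lesssim\log(k+2)$, and Hoeffding's inequality gives the stated sample size. □

### C.4 PROOF OF COROLLARY 4.5

Let $f=v-g$, so that $f(\emptyset)=f(N)=0$. Let $h$ be a game on $N\setminus i$ of order at most $k-1$. Comparing the coefficients of each $f(S)$ shows that

$$\mathbb E_{T\sim p_i}[\Delta_if(T)\,h(T)]=\sum_{0<s<n}\omega_s\,f(S)\,h(S\setminus i)\Big(\mathbf 1\{i\in S\}-\frac sn\Big).$$

The game $S\mapsto h(S\setminus i)(\mathbf 1\{i\in S\}-s/n)$ has order at most $k$ and vanishes at $\emptyset$ and $N$. The right side is therefore zero by the normal equations for $g$. Since $\Delta_ig$ has order at most $k-1$, it is the best approximation of that order to $\Delta_iv$ under $p_i$. This proves the equality. The inequality is Theorem 4.1 applied to $\Delta_iv$. □
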